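# A SHORT PROOF OF THE ORDERING OF THE L₁, L₂, AND A₂ CROSS-VALIDATION DECREASING POLICIES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

### 1.1 A Review of Data Based Decreasing Policies

An orthonormal expansion density estimator multiplies each empirical coefficient by a factor $\alpha_r$ (Watson, 1969). The sequence of factors is called a smoothing policy. Rossi (1988) restricts the policy to be decreasing and selects it by $L_1$ cross-validation, by $L_2$ cross-validation, or by a variant of the latter called $A_2$ cross-validation.

His main result, Theorem 4.2 of the thesis, compares the three choices when the weight function is $w\equiv1$ and the estimate is not constrained to be nonnegative. The $L_1$ policy dominates the $A_2$ policy, the $A_2$ policy dominates the $L_2$ policy, and all three vanish at the same indices. The thesis credits an earlier comparison theorem to Rossi and Brunk (1987), which was not available to the present writer.

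Rossi's proof begins by solving the three optimization problems. The $L_1$ problem is solved by induction on the number of values taken by a policy. The other two are solved by quoting the min-max formula of van Eeden (1958) for bounded isotonic regression. Separate arguments then order the two min-max expressions, match their zeros with each other, and match those zeros, in both directions, with the zeros of the $L_1$ policy. No other proof of the theorem is known to the present writer.

### 1.2 Related Work on Order Restricted Problems

Beran and Dümbgen (1998) choose multipliers by minimizing estimated risk in a signal plus noise model. Chen, Klusowski, and Tan (2023) obtain a relation similar to Rossi's between stacking and model selection for nested regressions, again through a min-max formula.

The device used below, shifting a block of coordinates by a small amount, is classical in isotonic regression (Barlow et al., 1972). Block inequalities of the resulting kind appear in Jordan, Mühlemann, and Ziegel (2019, Proposition 3.2), who use them to construct solutions from their level sets. Baraud (2026) perturbs an isotonic fit according to the sign of its difference from a competitor. The ordering half of the theorem can also be viewed as an instance of the monotone comparison principle of Topkis (1978). None of these results is assumed here.

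### 1.3 A Preview of the Paper

In section 2 the three criteria are written as one quadratic objective function with three choices of weights. The $L_1$ criterion is the case of zero weights.

In section 3 two optimal policies are compared without computing either of them. Where one lies below the other, the lower can be raised and the upper lowered on the same block. This gives a single inequality, and both parts of Rossi's theorem follow from it at once. The argument needs no theory of isotonic regression and no separate treatment of the linear criterion. It also permits vanishing empirical coefficients, which Rossi's $A_2$ formula excludes.

Section 4 is not needed for the proof. There the same inequality gives an exact formula linking the $L_2$ and $A_2$ policies, which does not appear in the thesis. It also recovers Rossi's consistency theorem for densities with finite expansions.

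## 2. The Optimal Decreasing Policies

This section fixes the notation and checks that the policies studied here are those of the thesis. As in Rossi's theorem, $w\equiv1$ and no nonnegativity constraint is placed on the estimate.

### 2.1 The Cross-validation Objective Functions

Let $\phi_0\equiv1,\phi_1,\dots,\phi_m$ be orthonormal with respect to a probability measure $\nu$. Let $x_1,\dots,x_n$ be the data, with $n\ge2$, and set

$$\bar\phi_r:=\frac1n\sum_{i=1}^n\phi_r(x_i),\qquad v_r:=\frac1n\sum_{i=1}^n\bigl(\phi_r(x_i)-\bar\phi_r\bigr)^2 .$$

A *policy* is a vector $\alpha$ with $1\ge\alpha_1\ge\dots\ge\alpha_m\ge0$. By convention $\alpha_0=1$ and $\alpha_{m+1}=0$. The associated estimate is $\hat f=1+\sum_{r=1}^m\alpha_r\bar\phi_r\phi_r$, and $\hat f^{\,i}$ denotes the same estimate with $x_i$ deleted from the sample.

The cross-validatory statistics are

$$A_r:=\bar\phi_r^{\,2},\qquad S_r:=A_r-\frac{v_r}{n-1},\qquad G_r:=A_r+\frac{v_r}{(n-1)^2}. \tag{2.1.1}$$

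Thus $0\le A\le G$, where vectors are compared coordinatewise. Deleting $x_i$ replaces $\bar\phi_r$ by $\bar\phi_r-(\phi_r(x_i)-\bar\phi_r)/(n-1)$, so that

$$\frac1n\sum_i\hat f^{\,i}(x_i)=1+\sum_r S_r\alpha_r,\qquad \int\hat f^{\,2}d\nu=1+\sum_r A_r\alpha_r^2,\qquad \frac1n\sum_i\int(\hat f^{\,i})^2d\nu=1+\sum_r G_r\alpha_r^2 .$$

The $L_1$ criterion maximizes the first quantity. The $A_2$ criterion minimizes the second minus twice the first, and the $L_2$ criterion minimizes the third minus twice the first. Hence the three criteria minimize

$$Q_W(\alpha):=\sum_{r=1}^m\bigl(W_r\alpha_r^2-2S_r\alpha_r\bigr) \tag{2.1.2}$$

over all policies, with $W=0$, $W=A$, and $W=G$, respectively.

### 2.2 The Choice Among Optimal Policies

For $W\ge0$, let $\alpha^W$ be a policy minimizing $Q_W$ that has the smallest coordinate sum among the minimizers. Such a policy exists by compactness. Set

$$\alpha^{(1)}:=\alpha^0,\qquad \alpha^{(2A)}:=\alpha^A,\qquad \alpha^{(2)}:=\alpha^G .$$

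These are Rossi's policies. Under his proviso that every $\bar\phi_r\neq0$, the functions $Q_A$ and $Q_G$ are strictly convex, so their minimizers are unique.

His $L_1$ policy is the indicator of $\{1,\dots,c\}$, where $c$ is the first maximizer of $T_j:=S_1+\dots+S_j$ over $0\le j\le m$. Now

$$\sum_{r=1}^m S_r\alpha_r=\sum_{j=0}^m(\alpha_j-\alpha_{j+1})T_j$$

is a weighted average of the $T_j$. A policy is therefore $L_1$ optimal exactly when it drops only at maximizers of $T_j$. Among these policies, Rossi's has the smallest sum.

## 3. Comparing the L₁, L₂, and A₂ Policies

In this section $S$ may be any vector in $\mathbb R^m$. For a set $I$ of indices, write $1_I$ for its indicator and $S(I):=\sum_{r\in I}S_r$, and similarly for other vectors.

**LEMMA 3.1**

Let $U,V\ge0$, $a=\alpha^U$, $b=\alpha^V$, and $s,t\in[0,1)$. If $I:=\{r: a_r\le s \text{ and } b_r>t\}$ is nonempty, then

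$$t\,V(I)<S(I)\le s\,U(I). \tag{3.1}$$

**PROOF**

Since $a$ and $b$ are decreasing, $I=\{j,\dots,k\}$, where $a_{j-1}>s\ge a_j$ and $b_k>t\ge b_{k+1}$. Hence for $0<\varepsilon<\min(a_{j-1}-s,\ b_k-t)$, both $a+\varepsilon1_I$ and $b-\varepsilon1_I$ are policies. By optimality,

$$0\le \frac{Q_U(a+\varepsilon1_I)-Q_U(a)}{2\varepsilon}=\sum_{r\in I}U_r\Bigl(a_r+\frac\varepsilon2\Bigr)-S(I)\le\Bigl(s+\frac\varepsilon2\Bigr)U(I)-S(I),$$

$$0< \frac{Q_V(b-\varepsilon1_I)-Q_V(b)}{2\varepsilon}=S(I)-\sum_{r\in I}V_r\Bigl(b_r-\frac\varepsilon2\Bigr)\le S(I)-t\,V(I).$$

The second line begins with a strict inequality because $b-\varepsilon1_I$ has a smaller sum than $b$, and so is not a minimizer. Letting $\varepsilon\to0$ in the first line gives (3.1). ∎

**THEOREM 3.2** (Rossi, 1988, Theorem 4.2)

For the policies of section 2 and for $1\le r\le m$,

(i) $\alpha^{(1)}_r\ge\alpha^{(2A)}_r\ge\alpha^{(2)}_r$;

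(ii) if one of $\alpha^{(1)}_r,\ \alpha^{(2A)}_r,\ \alpha^{(2)}_r$ is zero, then all three are zero.

**PROOF**

Let $U,V\ge0$, and suppose that $\alpha^U_r<\alpha^V_r$. Lemma 3.1 applies with $s=t=\alpha^U_r$, since then $r\in I$, and it gives

$$\alpha^U_r\,V(I)<\alpha^U_r\,U(I).$$

This is impossible if $U\le V$, which proves (i) because $0\le A\le G$. It is also impossible if $\alpha_r^U=0$, whatever $U$ and $V$ may be, which proves (ii). ∎

The proof shows more generally that increasing the nonnegative weights can only lower the optimal policy and never changes its set of zeros. The case $U=V$ shows that $\alpha^W$ is unique.

## 4. Further Consequences of the Comparison

From here on $S$, $A$, and $G$ are again the statistics (2.1.1).

### 4.1 An Exact Relation Between the L₂ and A₂ Policies

The statistics satisfy $(n-1)G=nA-S$. This identity sharpens the second inequality of Theorem 3.2(i) to an equation.

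**THEOREM 4.1**

For the policies of section 2 and for $1\le r\le m$,

$$\alpha^{(2A)}_r=\frac{n\,\alpha^{(2)}_r}{n-1+\alpha^{(2)}_r}. \tag{4.1.1}$$

In particular, $0\le\alpha_r^{(2A)}-\alpha_r^{(2)}\le \dfrac1{4(n-1)}$.

**PROOF**

The function $h(u):=nu/(n-1+u)$ is an increasing bijection of $[0,1]$. For every set $I$ of indices,

$$(n-1)\bigl[S(I)-u\,G(I)\bigr]=(n-1+u)\bigl[S(I)-h(u)A(I)\bigr],$$

so the two brackets have the same sign. If (4.1.1) fails, choose $u\in(0,1)$ with $h(u)$ strictly between $\alpha_r^{(2A)}$ and $h(\alpha_r^{(2)})$.

If $\alpha_r^{(2A)}<h(u)$ and $\alpha_r^{(2)}>u$, apply Lemma 3.1 with $(U,V,s,t)=(A,G,h(u),u)$. Otherwise $\alpha_r^{(2)}<u$ and $\alpha_r^{(2A)}>h(u)$, and the lemma applies with $(U,V,s,t)=(G,A,u,h(u))$. In either case one bracket is positive and the other is not, which is a contradiction.

The final bound follows from $h(u)-u=u(1-u)/(n-1+u)$. ∎

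Table 4.1 compares (4.1.1) with the distinct nonzero multipliers reported in tables 5.3, 5.8, and 5.13 of the thesis. They agree to within one unit in the last place.

**TABLE 4.1** Reported multipliers and the values given by (4.1.1).

| Data | $n$ | Reported $\alpha^{(2)}$ | Reported $\alpha^{(2A)}$ | $\alpha^{(2A)}$ from (4.1.1) |
|---|---|---|---|---|
| Suicide risk | 86 | .1527 | .1542 | .1542 |
| Old Faithful | 107 | .4222 | .4245 | .4245 |
| Old Faithful | 107 | .2399 | .2415 | .2416 |
| Old Faithful | 107 | .2029 | .2044 | .2044 |
| Chondrite | 22 | .3808 | .3918 | .3918 |

### 4.2 Consistency

Rossi also uses the min-max formula to prove consistency (his Theorem 4.5 and Corollary 4.6). Lemma 3.1 replaces it there as well.

**THEOREM 4.2**

Let $m$ be fixed. Let the observations be independent with $\nu$-density $f=1+\sum_{r=1}^q\gamma_r\phi_r$, where $1\le q\le m$ and $\gamma_q\ne0$. Then with probability one, for each of the three policies, $\alpha_r\to1$ for $r\le q$ and $\hat f\to f$ in $L_2(\nu)$ as $n\to\infty$.

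**PROOF**

Put $\gamma_r=0$ for $r>q$. Each $\phi_r(X_1)$ is integrable, since $\phi_r$ and $f$ lie in $L_2(\nu)$. By the Strong Law of Large Numbers, with probability one $\bar\phi_r\to\gamma_r$ and $n^{-1}\sum_i|\phi_r(X_i)|$ converges. The latter convergence forces $n^{-1}\max_{i\le n}|\phi_r(X_i)|\to0$. Hence $v_r/n\le n^{-2}\sum_i\phi_r(X_i)^2\to0$, and both $S_r$ and $G_r$ tend to $\gamma_r^2$.

Fix $s\in[0,1)$. For all large $n$, $T_q>T_j$ for every $j<q$, so that $\alpha_q^{(1)}=1$. Also, for all large $n$, $S(I)>s\,G(I)$ for every set $I$ containing $q$. Lemma 3.1 with $U=G$, $V=0$, and $t=0$ then rules out $\alpha_q^{(2)}\le s$.

Thus $\alpha^{(2)}_q\to1$. By monotonicity and Theorem 3.2, all three policies tend to 1 at every $r\le q$. The multipliers are bounded, so $\alpha_r\bar\phi_r\to\gamma_r$ for every $r\le m$. ∎

## Bibliography

Baraud, Y. (2026). Isotonic least squares is robust to heteroscedasticity, unimodal least squares is not. arXiv:2611.17082.

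Barlow, R. E., Bartholomew, D. J., Bremner, J. M., and Brunk, H. D. (1972). *Statistical Inference Under Order Restrictions*. Wiley.

Beran, R., and Dümbgen, L. (1998). Modulation of estimators and confidence sets. *Annals of Statistics* 26, 1826–1856.

Chen, X., Klusowski, J. M., and Tan, Y. S. (2023). Error reduction from stacked regressions. arXiv:2309.09880.

Jordan, A. I., Mühlemann, A., and Ziegel, J. F. (2019). Optimal solutions to the isotonic regression problem. arXiv:1904.04761.

Rossi, R. J. (1988). *Nonparametric Density Estimation by Generalized Expansion Estimators: A Cross-validation Approach*. Ph.D. thesis, Oregon State University.

Rossi, R. J., and Brunk, H. D. (1987). As cited in section 1.2 of Rossi (1988).

Topkis, D. M. (1978). Minimizing a submodular function on a lattice. *Operations Research* 26, 305–321.

van Eeden, C. (1958). *Testing and Estimating Ordered Parameters of Probability Distributions*. Doctoral thesis, University of Amsterdam.

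Watson, G. S. (1969). Density estimation by orthogonal series. *Annals of Mathematical Statistics* 40, 1496–1498.
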